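# Regularity and Sharp Rates of Greedy Tensor Sequences for Non-linear Convex Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the greedy sequence obtained by minimizing a convex energy over a dictionary of Tucker tensors, one correction at a time, stays as regular as the minimizer. We consider periodic integral functionals in $d\ge2$ variables with a smooth uniformly convex integrand, whose minimizer lies in the Besov space $B^{1+s}_{2,\infty}\supset H^{1+s}$, $s>0$. We prove that the sequence is bounded in this space, and that the energy error is $O(m^{-2s/(d-1)})$, in three cases:

- quasilinear problems with $d\le3$, $s>d+\frac12$ and a sufficiently large fixed Tucker rank;
- semilinear problems of at most cubic growth with $d\le3$, $s\ge1$ and any rank;
- linear problems with smooth variable coefficients, $s(d-3)<d-1$ and any rank.

The exponent cannot be improved on this class, even by the best sum of $m$ elements of the dictionary.

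## 1. Introduction

The Proper Generalized Decomposition (PGD) solves a variational problem by adding one low-rank tensor at a time. Its convergence for non-linear convex problems was proved by Cancès, Ehrlacher and Lelièvre [4] and by Falcó and Nouy [6]. Berná and Falcó [3] placed it in a general framework of optimization over radial dictionaries, with tensors of bounded Tucker rank as a main example.

We study that example for the problem
$$
\min_{u\in\mathbb X}\mathcal E(u),\qquad \mathcal E(u)=\int_{\mathbb T^d}F(x,Du)\,dx-\langle\varphi,u\rangle, \tag{1.1}
$$
where $\mathbb X=H^1(\mathbb T^d)$, $\varphi\in\mathbb X^*$ and $Du=(u,\nabla u)$. The integrand is smooth and uniformly convex in its second argument. A model problem is the regularized $p$-Laplacian,
$$
F(x,Du)=\tfrac1p(1+|\nabla u|^2)^{p/2}+\tfrac12u^2,\qquad p\ge2 .
$$

Let $u^*$ be the minimizer, and let $\mathcal D\subset\mathbb X$ be the set of functions of Tucker rank at most $\mathbf r=(r_1,\dots,r_d)$. A *greedy sequence* is defined by

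1. $u_0=0$;
2. $u_m=u_{m-1}+z_m$, where $z_m\in\boldsymbol\nabla_{u_{m-1}}(\mathcal E;\mathcal D):=\arg\min_{z\in\mathcal D}\mathcal E(u_{m-1}+z)$.

For $\mathbf r=(1,\dots,1)$ this is the PGD without updates.

The algorithm sees only the energy, and it never revises a correction. It could therefore create oscillations that are absent from $u^*$ and that later steps must remove. Our question is: *does the whole sequence $\{u_m\}$ inherit the regularity of $u^*$?* The answer determines the rate of convergence.

The rates in [7, 10], for linear problems, come from the general theory of greedy algorithms [5]. For the algorithm above, that theory cannot give an error in norm better than $m^{-0.182\ldots}$ on the convex hull of the dictionary [8]. The rates in [2] require a norming dictionary, which $\mathcal D$ is not. An energy error $O(m^{-1})$ is stated in [3] without any regularity assumption, but Theorem 4.3 below shows that some assumption is necessary.

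Two earlier results are close to our question. Uschmajew [15] proved that a single best tensor approximation in $L^2$ is as smooth as its target. Maiorov, Oskolkov and Temlyakov [12] analysed greedy ridge approximation through a spectral decomposition compatible with the greedy steps. A similar compatibility makes our problem elementary when $F$ is quadratic with constant coefficients. It is lost for variable coefficients and for non-linear problems, and those are the subject of this paper. We have three objectives.

**(S1)** We prove elliptic and commutator estimates in the norm dual to the dictionary, which is the norm that a greedy step controls.

**(S2)** We prove that a correction landing close to $u^*$ in energy is regular, with a bound independent of $\mathbf r$.

**(S3)** In the three cases listed in the abstract, we deduce that $\{u_m\}$ is bounded in $B^{1+s}_{2,\infty}$ and that
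$$
\mathcal E(u_m)-\mathcal E(u^*)=O(m^{-2s/(d-1)}),
$$
and we show that this exponent is sharp.

Section 2 collects the notation and some general lemmas. Section 3 treats (S1) and (S2), and Section 4 treats (S3). Section 5 contains final remarks, and Appendix A contains three technical proofs.

## 2. Preliminary definitions and results

Throughout, $d\ge2$, the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its normalized measure, and
$$
\sigma=d+\tfrac12 .
$$
We write $\|\cdot\|$ for the $L^2$ norm, so that $\|Du\|$ is the norm of $\mathbb X$ and $D^*D=1-\Delta$. Primes denote derivatives in the second argument. We always assume that
$$
F\in C^\infty(\mathbb T^d\times\mathbb R^{d+1}),\qquad F''\ge\alpha I\quad\text{for some }\alpha>0 .
$$
Then $\mathcal E:\mathbb X\to\mathbb R\cup\{+\infty\}$ is coercive and weakly lower semicontinuous. It has a unique minimizer $u^*$, and
$$
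\mathcal E(u)-\mathcal E(u^*)\ge\tfrac\alpha2\|D(u-u^*)\|^2. \tag{2.1}
$$
If $Du^*$ is bounded, then $\langle\varphi,v\rangle=\int F'(x,Du^*)\cdot Dv$ for smooth $v$, and by density for all $v\in\mathbb X$.

For a frequency $k$ put $|k|=\max_j|k_j|$. For real $N\ge0$, let $S_N$ be the Fourier projection onto $\{|k|\le N\}$. For scalar, vector or matrix functions and $s>0$, put
$$
\tau_N(w)=\|w-S_Nw\|,\qquad |w|_s=\|w\|+\sup_{N\ge1}N^s\tau_N(w),\qquad \|w\|_W=\sum_k(1+|k|)|\hat w(k)| .
$$
The norm $|\cdot|_s$ defines the Besov space $B^s=B^s_{2,\infty}$. We have $H^s\subset B^s\subset H^t$ for $t<s$, and $Du\in B^s$ means that $u\in B^{1+s}$.

The following facts are standard; see [1, Chapter 2] and [13, Chapters 4 and 5].

**Lemma 2.1.**

(a) *We have $\|w\|_W\le C_W|w|_\sigma$. If $0<t<s$, then $|w|_t\le C\|w\|^{1-t/s}|w|_s^{t/s}$. If $s>d/2$, then $\|w\|_\infty\le C\|w\|^{1-d/(2s)}|w|_s^{d/(2s)}$.*

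(b) *If $\Psi$ is smooth and $\|w\|_\infty\le R$, then $|\Psi(\cdot,w)|_s\le C(\Psi,R,s)(1+|w|_s)$.*

(c) *If $t>d/2$ and $0\le s\le t$, then $\|vw\|_{H^s}\le C\|v\|_{H^t}\|w\|_{H^s}$.*

Fix an even smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $|k|\le1$ and $0$ for $|k|\ge2$. Let $P_1$ have symbol $\psi(k)$, and for $N=2,4,8,\dots$ let $P_N$ have symbol $\psi(k/N)-\psi(2k/N)$. Indices of these operators are always dyadic. Note that $\|P_Nw\|\le CN^{-s}|w|_s$.

We shall measure regularity by bounded operators that act on a single variable. Let $\mathcal L_s$ be the family of Fourier multipliers with symbols $\ell(k_j)$, where $1\le j\le d$ and
$$
\ell(n)=M^{-1}\min(|n|,M)^{s+1},\qquad M\ge1 .
$$
Uniformly in $M$,
$$
0\le\ell(n)\le|n|^s,\qquad |\ell(n+k)-\ell(n)|\le C|k|(1+|n|+|k|)^{(s-1)_+}. \tag{2.2}
$$
Moreover,
$$
|w|_s\asymp\|w\|+\sup_{L\in\mathcal L_s}\|Lw\| . \tag{2.3}
$$
One inequality in (2.3) holds because $\ell(n)=M^s$ for $|n|\ge M$. The other follows by summing $\|LP_Nw\|\le C\min\{N/M,(M/N)^s\}|w|_s$ over $N$.

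The next two lemmas are proved in Appendix A. The first is a discrete Gronwall inequality.

**Lemma 2.2.** *Let $\gamma>0$ and $\eta,\theta\in(0,1]$ satisfy $\theta(\gamma+\eta)>1$. Let $\{E_m\}_{m\ge0}$ be non-negative and non-increasing, and put*
$$
q_m=(E_m-E_{m+1})^{1/2},\qquad \beta_m=q_m^{2\eta}E_m^{1-\eta}.
$$
*Suppose that finite numbers $Y_0,\dots,Y_M\ge0$ satisfy*
$$
E_m^{1+1/\gamma}\le Kq_m^2Y_m^{1/\gamma}\qquad(0\le m\le M), \tag{2.4}
$$
$$
Y_m\le Y_{m-1}+K\beta_m^\theta Y_m^{1-\theta}\qquad(1\le m\le M). \tag{2.5}
$$

(a) *There is $C=C(K,\gamma,\eta,\theta)$ such that, for $1\le m\le M$,*
$$
Y_m\le CY_0,\qquad E_m\le CY_0m^{-\gamma},\qquad \sum_{k=1}^m\beta_k^\theta\le CY_0^\theta .
$$

(b) *Suppose instead that the hypotheses hold for all $m$, with an extra term $\varepsilon_mY_m$ on the right of (2.5), where $\varepsilon_m\ge0$ and $\sum\varepsilon_m<\infty$. Then $\sup_mY_m<\infty$ and $E_m=O(m^{-\gamma})$.*

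The second is an elementary form of Bony's paralinearization (compare [1, Chapter 2]).

**Lemma 2.3.** *Let $s\ge\sigma$, let $\Psi$ be smooth, and let $U\in B^s$ satisfy $|U|_\sigma\le R$. For $N\ge1$ put $h=N^{1-\varepsilon}$, where $\varepsilon=1/(s+2)$. Then*
$$
\tau_N(\Psi(\cdot,U))\le\|\Psi'(\cdot,U)\|_\infty\,\tau_{N-h}(U)+C(\Psi,R,s)\,N^{-s-\varepsilon}(1+|U|_s).
$$

## 3. Tucker dictionaries and their dual norms

Fix integers $r_j\ge1$. Let $\mathcal M$ be the set of real functions that belong to some space $V_1\otimes\dots\otimes V_d$ with $V_j\subset L^2(\mathbb T)$ and $\dim V_j\le r_j$. Put $\mathcal D=\mathcal M\cap\mathbb X$.

The cone $\mathcal M$ is closed in $L^2$, because the rank of each unfolding is lower semicontinuous. By Rellich's theorem $\mathcal D$ is weakly closed in $\mathbb X$, so greedy sequences exist.

The essential property of $\mathcal M$ is its invariance under every bounded real operator acting on one variable. In particular $S_N\mathcal M\subset\mathcal D$. Taking limits of difference quotients shows that every component of $Dz$ belongs to $\mathcal M$ when $z\in\mathcal D$.

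**Definition 3.1.** For a complex function $w\in L^2$ put
$$
\|w\|_{\mathcal M}=\sup\Big\{\Big|\int wz\Big|:\ z\in\mathcal M,\ \|z\|\le1\Big\}.
$$
For a vector function take the maximum over the components. We also put
$$
\|w\|_\circ=\sup_N\|P_Nw\|_{\mathcal M},\qquad \Sigma_s(w)=\sum_NN^{(s-1)_+}\|P_Nw\|_{\mathcal M}.
$$

Both $\|w\|_{\mathcal M}$ and $\|w\|_\circ$ are at most $\|w\|$. All constants in this section are independent of $\mathbf r$.

**Lemma 3.2.**

(a) *If $T$ is a bounded operator on complex $L^2(\mathbb T)$ acting on one variable, then $\|Tw\|_{\mathcal M}\le2\|T\|\|w\|_{\mathcal M}$. Also, $\|f*w\|_{\mathcal M}\le\|f\|_{L^1}\|w\|_{\mathcal M}$.*

(b) *If $N\ge1$ and $w=S_{2N}w$, then $\|w\|\le CN^{(d-1)/2}\|w\|_{\mathcal M}$ and $\|w\|_\infty\le CN^{\sigma-1}\|w\|_{\mathcal M}$.*

(c) *We have $\|bw\|_\circ\le C\|b\|_W\|w\|_\circ$.*

(d) *Every pseudodifferential operator of order zero is bounded for $\|\cdot\|_\circ$.*

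(e) *If $0<\theta<\min(1,1/s)$, then $\Sigma_s(w)\le C\|w\|_\circ^\theta|w|_s^{1-\theta}$.*

*Proof.* (a) The transpose of $T$ has the form $T_1+iT_2$, where $T_1,T_2$ are real operators of norm at most $\|T\|$. Both preserve $\mathcal M$. The second statement holds because translations preserve $\|\cdot\|_{\mathcal M}$.

(b) Write $w=\sum_\nu c_\nu(x_1)\phi_\nu(x_2,\dots,x_d)$ in the real orthonormal basis of products of sines and cosines. There are $O(N^{d-1})$ terms. Testing against $(\operatorname{Re}c_\nu)\phi_\nu$ and $(\operatorname{Im}c_\nu)\phi_\nu$ gives $\|c_\nu\|\le2\|w\|_{\mathcal M}$. This proves the first bound. The second follows from $\|w\|_\infty\le CN^{d/2}\|w\|$.

(c) Let $\chi_k(x)=e^{ik\cdot x}$. Multiplication by $\chi_k$ is a product of $d$ one-variable operators, so (a) gives $\|P_N(\chi_kP_Kw)\|_{\mathcal M}\le C\|w\|_\circ$. For fixed $N$ and $k$, this function is non-zero for at most $C\log(2+|k|)$ values of $K$. Now sum over $K$ and over the Fourier series of $b$.

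(d) Consider first a Fourier multiplier with a symbol of class $S^0_{1,0}$. On the range of $P_N$ it is a convolution whose $L^1$ norm is bounded, uniformly in $N$, by finitely many seminorms of the symbol. So (a) applies.

A general operator has the form $w\mapsto\sum_kp(x,k)\hat w(k)\chi_k$, with $p\in S^0_{1,0}(\mathbb T^d\times\mathbb R^d)$ [14]. Expand $p$ in a Fourier series in $x$. The coefficients are multipliers with rapidly decreasing seminorms, and (c) finishes the proof.

(e) Sum the bounds $\|P_Nw\|_{\mathcal M}\le C\|w\|_\circ^\theta(N^{-s}|w|_s)^{1-\theta}$. The series converges because $(s-1)_+<s(1-\theta)$. ∎

### 3.1. An elliptic estimate

Let $\Pi=D(1-\Delta)^{-1}D^*$. This is the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^{d+1})$ onto $D\mathbb X$, and it is a Fourier multiplier of order zero. The next proof balances the contraction of a Richardson iteration against its growth in a second norm. Kressner and Uschmajew [9] use the same device for tensor ranks.

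**Proposition 3.3.** *Let $b$ be a symmetric matrix field with $b\ge\alpha I$ and $\|b\|_W\le R$. There are $\eta\in(0,1]$ and $C$, depending only on $d,\alpha,R$, such that*
$$
\|De\|_\circ\le C\|\Pi(bDe)\|_\circ^{\eta}\,\|De\|^{1-\eta}\qquad(e\in\mathbb X).
$$
*If $b$ is smooth, this holds with $\eta=1$ and a constant depending on $b$.*

*Proof.* We may assume that $R\ge2\alpha$ and $e\neq0$. Put $g=\Pi(bDe)$, which is non-zero by ellipticity, and $T=\Pi(I-b/R)$.

The norm of $T$ on $L^2$ is at most $\kappa=1-\alpha/R$. By Lemma 3.2(c,d), its norm for $\|\cdot\|_\circ$ is at most some constant $K\ge2$. Iterating the identity $De=TDe+g/R$ gives
$$
\|De\|_\circ\le(\kappa^n+K^n\lambda)\|De\|,\qquad \lambda=\frac{\|g\|_\circ}{R\|De\|}\in(0,1].
$$
Take the least $n\ge0$ with $(\kappa/K)^n\le\lambda$. Then $\kappa^n+K^n\lambda\le(1+K)\lambda^\eta$, where $\eta=\log(1/\kappa)/\log(K/\kappa)$.

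If $b$ is smooth, then $De=D(D^*bD)^{-1}D^*g$. The operator applied to $g$ is pseudodifferential of order zero, so Lemma 3.2(d) applies. ∎

### 3.2. A commutator estimate

We write $[L,b]w=L(bw)-bLw$.

**Proposition 3.4.** *The following bounds hold uniformly for $L\in\mathcal L_s$.*

(a) *If $b$ is smooth, then $\|[L,b]w\|_{\mathcal M}\le C(b,s)\Sigma_s(w)$. If also $s\le1$, then $\|[L,b]w\|\le C(b,s)\|w\|$.*

(b) *If $s\ge\sigma$ and $b\in B^s$, then*
$$
\|[L,b]w\|_{\mathcal M}\le C\|b\|_W\Sigma_s(w)+C|b|_s\Sigma_\sigma(w).
$$

*Proof.* Put $w_N=P_Nw$. The operator $[L,\chi_k]$ is the one-variable multiplier $n\mapsto\ell(n+k_j)-\ell(n)$, followed by multiplication by $\chi_k$. On $w_N$ only the values $|n|\le2N$ matter. Hence (2.2) and Lemma 3.2(a) give
$$
\|[L,\chi_k]w_N\|_{\mathcal M}\le C|k|(N+|k|)^{(s-1)_+}\|w_N\|_{\mathcal M}. \tag{3.1}
$$
For $s\le1$ we likewise have $\|[L,\chi_k]w\|\le C|k|\|w\|$. Summation proves (a).

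For (b), by (3.1) the frequencies $|k|\le8N$ of $b$ contribute at most $C\|b\|_WN^{s-1}\|w_N\|_{\mathcal M}$. Let $\tilde b=b-S_{8N}b$. Inspection of the Fourier supports gives
$$
\tau_K(\tilde bw_N)\le\tau_{\max(8N,K/2)}(b)\,\|w_N\|_\infty .
$$
By (2.3), therefore, $\|L(\tilde bw_N)\|\le C|b|_s\|w_N\|_\infty$. We also have $\|\tilde bLw_N\|\le CN^{-s}|b|_s\|Lw_N\|_\infty$. By (2.2) and Lemma 3.2(a,b), both quantities are at most $C|b|_sN^{\sigma-1}\|w_N\|_{\mathcal M}$. Summing over $N$ proves (b). ∎

### 3.3. Regularity of the dictionary optimization

In a quasilinear problem, a correction of small energy could in principle have a large, concentrated gradient. The next result excludes this.

**Proposition 3.5.** *Let $t\ge\sigma$ and $R>0$. There are $\delta,R'>0$, depending only on $F,t,R$, with the following property. If*
$$
|Du|_t\le R,\qquad |Du^*|_t\le R,\qquad z\in\boldsymbol\nabla_u(\mathcal E;\mathcal D),\qquad \|D(u+z-u^*)\|\le\delta,
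$$
*then $|Dz|_t\le R'$. If in addition $Du,Du^*\in B^s$ for some $s>t$, then $Dz\in B^s$.*

*Proof.* See Appendix A. ∎

## 4. Regularity of greedy sequences

Given $s>0$, we put $\gamma=2s/(d-1)$. We want to prove that
$$
\sup_m|Du_m|_s<\infty\qquad\text{and}\qquad \mathcal E(u_m)-\mathcal E(u^*)=O(m^{-\gamma}). \tag{4.1}
$$
The bounds in (4.1) may depend on the problem, on $s$ and on the sequence.

Our first result applies to every integrand of Section 2.

**Theorem 4.1.** *Let $d\in\{2,3\}$, and suppose that $Du^*\in B^{s_0}$ for some $s_0>d+\frac12$. There is an integer $r_0$, depending only on $F$, $s_0$ and $|Du^*|_{s_0}$, with the following property. If $\min_jr_j\ge r_0$, then every greedy sequence satisfies (4.1) for every $s\ge s_0$ such that $Du^*\in B^s$.*

*One can take $r_0=1$ if $|Du^*|_\sigma$ is smaller than a positive constant depending only on $F$.*

When the non-linearity does not involve the gradient, no condition on the rank or on the size of the solution is needed.

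**Theorem 4.2.** *Let $F(x,Du)=\frac12a(x)Du\cdot Du+\Gamma(x,u)$, where $a\ge\alpha I$ is a smooth symmetric matrix field and $\Gamma$ is smooth. Suppose that $Du^*\in B^s$ and that one of the following holds:*

(i) *$\Gamma=0$, $s>0$ and $s(d-3)<d-1$;*

(ii) *$d\in\{2,3\}$, $s\ge1$ and $0\le\partial_u^2\Gamma(x,u)\le C(1+u^2)$.*

*Then, for every $\mathbf r$, every greedy sequence satisfies (4.1).*

The third result shows that the exponent is sharp. It uses the sign-counting method of [11, 16].

**Theorem 4.3.** *For every $d\ge2$ and $s>0$ there is $v$ with $Dv\in B^s$ such that, for every $\mathbf r$ and $m\ge1$,*
$$
\inf_{z_1,\dots,z_m\in\mathcal D}\|D(v-z_1-\dots-z_m)\|^2\ge c(d,s,\mathbf r)\,m^{-\gamma},\qquad c(d,s,\mathbf r)>0 .
$$

For any $F,d,s$ allowed in Theorem 4.1 or 4.2, this $v$ is the minimizer for $\varphi=D^*F'(\cdot,Dv)$. By (2.1), the rate in (4.1) cannot be improved for that datum.

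To prove the first two theorems, fix a greedy sequence and put
$$
e_m=u_m-u^*,\qquad E_m=\mathcal E(u_m)-\mathcal E(u^*),\qquad q_m=(E_m-E_{m+1})^{1/2}.
$$
We work in one of two situations.

- **(I)** The integrand is as in Theorem 4.2. Then $\mathcal E'$ is Lipschitz on bounded subsets of $\mathbb X$. In case (ii) this follows from $H^1\subset L^6$.
- **(II)** The integrand is general, and $|Du^*|_\sigma,|De_m|_\sigma\le R$ for the index $m$ under consideration. In this situation we put $a=F''(\cdot,Du^*)$.

In both situations define
$$
g_m=\Pi\big(F'(\cdot,Du_m)-F'(\cdot,Du^*)\big).
$$
The derivative of $\mathcal E$ at $u_m$ in a direction $v$ is $\int g_m\cdot Dv$, where in (II) we require $Dv$ to be bounded. We also have $\|g_m\|\le C\|De_m\|$ and $E_m\asymp\|De_m\|^2$. Writing $\|w\|_a^2=\int aw\cdot w$ and using (2.3), we get
$$
Y_m:=E_m+\sup_{L\in\mathcal L_s}\|LDe_m\|_a^2\asymp|De_m|_s^2 .
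$$

**Proposition 4.4.** *In situations (I) and (II) the following statements hold, with constants independent of $m$ and $\mathbf r$. In (II) the constants depend only on $F,R,s$.*

(a) *We have $\|g_m\|_\circ\le Cq_m$.*

(b) *If $Y_m<\infty$, then $E_m^{1+1/\gamma}\le Cq_m^2Y_m^{1/\gamma}$.*

(c) *Let $m\ge1$, and in (II) assume that $De_{m-1}\in B^\sigma$. If $L\in\mathcal L_s$ and $Lg_m=\Pi(aLDe_m+G)$, then*
$$
\|LDe_m\|_a^2\le\|LDe_{m-1}\|_a^2+C\|G\|_{\mathcal M}^2 .
$$

*Proof.* (a) Let $z\in\mathcal M$ with $\|z\|\le1$, and put $v=\pm tN^{-1}S_{2N}z\in\mathcal D$. Then $\|Dv\|\le Ct$ and $\|Dv\|_\infty\le CtN^{d/2}$. The optimality of $z_{m+1}$ and Taylor's formula give
$$
-q_m^2\le\mathcal E(u_m+v)-\mathcal E(u_m)\le\int g_m\cdot Dv+Ct^2 .
$$
This is valid for $0<t\le1+E_0^{1/2}$ in (I), and for $0<t\le N^{-d/2}$ in (II).

If $t=q_m$ is allowed, we obtain $\|S_{2N}D^*g_m\|_{\mathcal M}\le CNq_m$. If $q_m=0$, we obtain the same bound by letting $t\to0$. Now
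$$
P_Ng_m=P_ND(1-\Delta)^{-1}S_{2N}D^*g_m,
$$
and $P_ND(1-\Delta)^{-1}$ has a convolution kernel of $L^1$ norm $O(N^{-1})$. Hence $\|P_Ng_m\|_{\mathcal M}\le Cq_m$.

It remains to treat (II) with $q_m>N^{-d/2}$. Here $|g_m|_\sigma\le C$ by Lemma 2.1(b), so $\|P_Ng_m\|\le CN^{-\sigma}\le Cq_m$.

(b) Assume that $E_m>0$. By (a) and Lemma 3.2(b), $\|S_Ng_m\|\le CN^{(d-1)/2}q_m$ for all $N\ge1$. Convexity gives
$$
E_m\le\int g_m\cdot De_m\le\|S_Ng_m\|\|De_m\|+\|g_m\|\tau_N(De_m).
$$
Therefore, for some $C\ge1$,
$$
E_m^{1/2}\le C\big(N^{(d-1)/2}q_m+N^{-s}Y_m^{1/2}\big).
$$
The choice $N^s=2C(Y_m/E_m)^{1/2}$ proves (b).

(c) Since $(I+tL^2)z_m\in\mathcal D$ for every real $t$, optimality gives $\int g_m\cdot DL^2z_m=0$. Equivalently,
$$
\int(aLDe_m+G)\cdot LDz_m=0 .
$$
As $e_{m-1}=e_m-z_m$, it follows that
$$
\|LDe_{m-1}\|_a^2=\|LDe_m\|_a^2+2\int G\cdot LDz_m+\|LDz_m\|_a^2 .
$$
The components of $LDz_m$ belong to $\mathcal M$. So the integral is at most $C\|G\|_{\mathcal M}\|LDz_m\|_a$ in absolute value. Completing the square proves (c). ∎

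### Proof of Theorem 4.1

*Step 1: the growth in one step.* Let $s\ge\sigma$. Assume that (II) holds and that $Du^*,De_{m-1},De_m\in B^s$. Put
$$
a_m=\int_0^1F''(\cdot,Du^*+tDe_m)\,dt,
$$
so that $g_m=\Pi(a_mDe_m)$. Lemmas 2.1 and 3.2(b) give
$$
\|a_m\|_W\le C,\qquad |a_m|_s\le C(1+|De_m|_s),\qquad \|a_m-a\|_\infty\le C\Sigma_\sigma(De_m).
$$
By Propositions 3.3 and 4.4(a), there is $\eta=\eta(F,R)\in(0,1]$ such that
$$
\|De_m\|_\circ^2\le C\beta_m,\qquad \beta_m=q_m^{2\eta}E_m^{1-\eta}.
$$

Since $d\le3$, we have $\gamma\ge s$. We can therefore choose $\theta$ with $1/(\gamma+\eta)<\theta<1/s$. By Lemma 3.2(e),
$$
\Sigma_s(De_m)^2\le C\beta_m^\theta Y_m^{1-\theta}. \tag{4.2}
$$

Apply Proposition 4.4(c) with $G=[L,a_m]De_m+(a_m-a)LDe_m$. Proposition 3.4(b) and the inequality $\Sigma_\sigma\le\Sigma_s$ give
$$
\|G\|_{\mathcal M}\le C\Sigma_s(De_m)+C|De_m|_s\,\Sigma_\sigma(De_m).
$$
Taking the supremum over $L$ and using $E_m\le E_{m-1}$, we obtain
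$$
Y_m\le Y_{m-1}+C\beta_m^\theta Y_m^{1-\theta}+C\Sigma_\sigma(De_m)^2Y_m . \tag{4.3}
$$

If $s=\sigma$, then $Y_m\le C$, and (4.2) absorbs the last term into the preceding one. In that case (2.5) holds with a constant depending only on $F$ and $R$.

*Step 2: a small error stays small.* Take $s=\sigma$ and fix $R_0\ge|Du^*|_\sigma$. Let $\delta,R'$ be given by Proposition 3.5 for $t=\sigma$ and the bound $R_0+1$. We use Step 1 with $R=\max(R_0,1+R')$.

Suppose that $|De_{m_0}|_\sigma\le\rho\le1$ for some $m_0$. If $\rho$ is small, then $E_{m_0}\le\alpha\delta^2/2$. By (2.1), $\|De_m\|\le\delta$ for all $m\ge m_0$.

We claim that $|De_m|_\sigma\le1$ for all $m\ge m_0$. Assume that this holds from $m_0$ to $m-1$. Proposition 3.5 gives $|De_m|_\sigma\le1+R'$, so (II) holds from $m_0$ to $m$. By Step 1 and Proposition 4.4(b), Lemma 2.2(a) applies on this range. It yields $|De_m|_\sigma\le C\rho$, with $C$ depending only on $F$ and $R_0$.

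The claim follows once $\rho=\rho(F,R_0)$ is small enough. Note that $\rho$ does not depend on $\mathbf r$. By (4.2) and Lemma 2.2(a), we also have
$$
\sum_{m>m_0}\Sigma_\sigma(De_m)^2<\infty. \tag{4.4}
$$

*Step 3: higher regularity.* Suppose in addition that $Du^*,De_{m_0}\in B^s$ for some $s>\sigma$. The last statement of Proposition 3.5 shows that $De_m\in B^s$ for all $m\ge m_0$. By (4.3), (4.4) and Proposition 4.4(b), we may apply Lemma 2.2(b). Hence $\sup_{m\ge m_0}Y_m<\infty$ and $E_m=O(m^{-\gamma})$.

*Step 4: the first correction.* If $|Du^*|_\sigma\le\rho(F,1)$, take $m_0=0$. This proves the last assertion of the theorem.

In general, let $N\ge1$ be an integer and suppose that $\min_jr_j\ge2N+1$. Then $S_Nu^*\in\mathcal D$. The functions $DS_Nu^*$ are uniformly bounded, so
$$
E_1\le\mathcal E(S_Nu^*)-\mathcal E(u^*)\le CN^{-2s_0}.
$$
For large $N$, Proposition 3.5 applies with $u=0$ and $t=s_0$. It gives $|De_1|_{s_0}\le C$, independently of $\mathbf r$. It also gives $De_1\in B^s$ whenever $s\ge s_0$ and $Du^*\in B^s$.

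Since $s_0>\sigma$, Lemma 2.1(a) shows that $|De_1|_\sigma\le\rho$ for large $N$. Fix such an $N$, put $r_0=2N+1$, and apply Steps 2 and 3 with $m_0=1$. ∎

### Proof of Theorem 4.2

Put
$$
V_m=\int_0^1\partial_u^2\Gamma(\cdot,u^*+te_m)\,dt\ge0,\qquad h_m=V_me_m .
$$
Then $g_m=\Pi(aDe_m)+D(1-\Delta)^{-1}h_m$. Apply Proposition 4.4(c) with $G=[L,a]De_m+LD(1-\Delta)^{-1}h_m$. By Proposition 3.4(a) and (2.2),
$$
Y_m\le Y_{m-1}+C\Sigma_s(De_m)^2+C\|h_m\|_{H^{s-1}}^2 . \tag{4.5}
$$

We first check that every $Y_m$ is finite. For $s\le1$, we may replace $\Sigma_s(De_m)$ by $\|De_m\|$ in (4.5), and $h_m\in L^2$. For $s>1$ we argue by induction on $s$ and assume the theorem for $s'=\max(1,s-\frac12)$. Then $\Sigma_s(De_m)<\infty$ because $s'>s-1$. The last term of (4.5) vanishes in case (i), and in case (ii) it is bounded by (4.7) below.

*Case (i).* Here $h_m=0$. Propositions 3.3 and 4.4(a) give $\|De_m\|_\circ\le Cq_m$. The hypothesis on $s$ says that $\gamma+1>s$, so we can choose
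$$
\frac1{\gamma+1}<\theta<\min\Big(1,\frac1s\Big).
$$
Lemma 3.2(e) turns (4.5) into (2.5) with $\eta=1$. Proposition 4.4(b) and Lemma 2.2(a) then give (4.1).

*Case (ii).* The sequence $\{u_m\}$ is bounded in $H^1$, so $\{V_m\}$ is bounded in $L^3$. Let $y\in\mathbb X$ solve
$$
D^*(aDy)+V_my=e_m .
$$
Since $V_m\ge0$, we have $\|Dy\|\le C\|e_m\|$. Hence $\|V_my\|\le\|V_m\|_{L^3}\|y\|_{L^6}\le C\|e_m\|$, and elliptic regularity gives $\|y\|_{H^2}\le C\|e_m\|$. From $\|e_m\|^2=\int g_m\cdot Dy$ we deduce that
$$
\|e_m\|\le C\|g_m\|_{H^{-1}}\le C\sum_N\min\{q_m,N^{-1}E_m^{1/2}\}\le Cq_m^{1/2}E_m^{1/4}.
$$
The second inequality uses Proposition 4.4(a), Lemma 3.2(b) and $d\le3$.

Take $\eta=\frac12$, so that $\beta_m=q_mE_m^{1/2}\ge q_m^2$. By Hölder's inequality, $\|h_m\|_{H^{-1}}\le C\|e_m\|$. Thus $\|\Pi(aDe_m)\|_\circ^2\le C\beta_m$, and Proposition 3.3 gives $\|De_m\|_\circ^2\le C\beta_m$.

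Choose $\theta$ with $1/(\gamma+\frac12)<\theta<1/s$. Lemma 3.2(e) and the inequality $\beta_m\le Y_m$ give
$$
\|e_m\|^2+\Sigma_s(De_m)^2\le C\beta_m^\theta Y_m^{1-\theta}. \tag{4.6}
$$

Suppose that $s=1$. Then $u^*$ is bounded, so $|h_m|\le C(|e_m|+|e_m|^3)$ and
$$
\|h_m\|^2\le C\|e_m\|^2+CE_m^3 .
$$
Since $\gamma\ge1$ and $E_m\le Y_m$, Proposition 4.4(b) implies $E_m^2\le Cq_m^2Y_m$. Hence $E_m^3\le CE_0q_m^2Y_m$. As $\sum q_m^2\le E_0$, inequalities (4.5) and (4.6) allow us to apply Lemma 2.2(b).

Suppose that $s>1$. By the induction hypothesis and Lemma 2.1(b), $\{V_m\}$ is bounded in $B^{s'+1}\subset H^{s'+3/4}$. Lemmas 2.1(c) and 3.2(b) give
$$
\|h_m\|_{H^{s-1}}\le C\|e_m\|_{H^{s-1}}\le C\sum_NN^{s-2}\|P_NDe_m\|\le C\Sigma_s(De_m). \tag{4.7}
$$
Now (4.5)–(4.7) give (2.5), and Lemma 2.2(a) completes the proof. ∎

### Proof of Theorem 4.3

We use Warren's theorem [16]: $n$ real polynomials of degree at most $d$ in $\nu\le n$ variables realize at most $(4edn/\nu)^\nu$ sign vectors in $\{-1,1\}^n$.

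For dyadic $N$ let $Q_N=\{N+1,\dots,2N\}^d$ and $n=N^d$. Consider the arrays on $Q_N$ that are sums of $J=\lfloor c_0N^{d-1}\rfloor$ elementary tensors. Their entries are polynomials of degree $d$ in $dNJ\le dc_0n$ variables. If $c_0=c_0(d)$ is small, they realize fewer than $e^{n/8}$ sign vectors.

By Hoeffding's inequality, a random sign vector differs from a given one in fewer than $n/4$ places with probability at most $e^{-n/8}$. So there are signs $(\epsilon_k)_{k\in Q_N}$ at Euclidean distance at least $\sqrt n/2$ from every such array without zero entries. By density the same holds for all these arrays. If $J=0$, any signs will do.

Define
$$
v=\sum_NN^{-1-s-d/2}\sum_{k\in Q_N}\epsilon_k\prod_{j=1}^d\cos(k_jx_j).
$$
The block indexed by $N$ has $H^1$ norm of order $N^{-s}$, so $Dv\in B^s$.

A sum of $m$ elements of $\mathcal D$ is a sum of at most $m\prod_jr_j$ elementary tensors. Take the least dyadic $N$ with $c_0N^{d-1}\ge m\prod_jr_j$. Comparing the cosine coefficients on $Q_N$ shows that the $H^1$ distance from $v$ to such a sum is at least $cN^{-s}$. ∎

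## 5. Conclusions and final remarks

In the cases covered by Theorems 4.1 and 4.2, the greedy algorithm attains the best possible exponent on the regularity class of the solution. It needs no updates and no knowledge of that class. We point out two consequences.

First, for $d\le3$ and $u^*\in C^\infty$, interpolation in (4.1) shows that $u_m\to u^*$ in every $C^k$ faster than any power of $m$. This holds for every rank in Theorem 4.2. It holds for the model problem, and for every other integrand of Section 2, once the rank is sufficiently large.

Second, for the semilinear problems of Theorem 4.2 with $\varphi\in L^2$, elliptic regularity gives $u^*\in H^2$. In three dimensions the PGD then has the energy error $O(m^{-1})$ proposed in [3]. On the other hand, Theorem 4.3 with $s<(d-1)/2$ shows that this rate can fail even for $F=\frac12|Du|^2$.

Our proofs use periodic boundary conditions and exact minimization at each step, and they do not cover the degenerate $p$-Laplacian. We do not know whether $r_0=1$ always suffices in Theorem 4.1, nor whether the restrictions for $d\ge4$ are necessary.

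## Appendix A. Proofs of Lemma 2.2, Lemma 2.3 and Proposition 3.5

### Proof of Lemma 2.2

(a) Put $\bar Y_m=\max_{k\le m}Y_k$ and let $1\le n\le M$. If $E_n>0$, then convexity and (2.4) give, for $k<n$,
$$
E_{k+1}^{-1/\gamma}-E_k^{-1/\gamma}\ge\gamma^{-1}q_k^2E_k^{-1-1/\gamma}\ge(\gamma K)^{-1}\bar Y_{n-1}^{-1/\gamma}.
$$
Hence, in all cases,
$$
E_n\le(\gamma K/n)^\gamma\,\bar Y_{n-1}. \tag{A.1}
$$
Let $\mu=\theta(\gamma+\eta)-1>0$. Since $\sum_{k\ge n}q_k^2\le E_n$, Hölder's inequality yields
$$
\sum_{n\le k<2n}\beta_k^\theta\le n^{1-\eta\theta}E_n^\theta\le Cn^{-\mu}\bar Y_{n-1}^\theta . \tag{A.2}
$$

Inequality (2.5) implies $Y_m^\theta\le Y_{m-1}^\theta+K\beta_m^\theta$. This is clear if $Y_m\le Y_{m-1}$, and otherwise it follows on dividing by $Y_m^{1-\theta}$. Therefore
$$
\bar Y_{\min(2n-1,M)}^\theta\le(1+Cn^{-\mu})\bar Y_{n-1}^\theta .
$$
Iterating over $n=1,2,4,\dots$ gives $\bar Y_M\le CY_0$. The other two bounds follow from (A.1) and (A.2).

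(b) Choose $m_1$ with $\sum_{m>m_1}\varepsilon_m\le\frac12$. For $m\ge m_1$, the numbers $Y_m\prod_{m_1<k\le m}(1-\varepsilon_k)$ lie between $Y_m/2$ and $Y_m$. They satisfy (2.4) and (2.5) with a larger $K$. Now apply (a), starting from $m_1$. ∎

### Proof of Lemma 2.3

Put $V=S_hU$ and $b=\Psi'(\cdot,U)$. By Lemma 2.1, $\|U\|_W+\|b\|_W\le C$. Hence
$$
\|V\|_\infty\le C,\qquad \|U-V\|_\infty+\|b-S_hb\|_\infty\le C/h .
$$
Taylor's formula gives, pointwise,
$$
\Psi(\cdot,U)=\Psi(\cdot,V)+(S_hb)(U-V)+O(h^{-1}|U-V|).
$$
We estimate $\tau_N$ of each term.

Since $|V|_{s+1}\le h|U|_s$, Lemma 2.1(b) bounds the first by $CN^{-s-1}h(1+|U|_s)$. By inspection of the Fourier supports, the second is at most
$$
\|S_hb\|_\infty\,\tau_{N-h}(U-V)\le\|b\|_\infty\,\tau_{N-h}(U)+Ch^{-1-s}|U|_s .
$$
The third is at most $Ch^{-1-s}|U|_s$. To conclude, note that $N^{-s-1}h=h^{-1-s}=N^{-s-\varepsilon}$. ∎

### Proof of Proposition 3.5

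We compare $z$ with its Fourier truncations and use Widman's hole-filling argument [17] in frequency.

*Step 1: a recursion for the tails.* Let $s\ge t$ be such that $Du,Du^*\in B^s$. For $N\ge1$ put
$$
\lambda_N=\tau_N(Dz),\qquad U_N=Du+S_NDz,\qquad \Lambda_s(N)=\|Dz\|+\sup_{1\le K\le N}K^s\lambda_K .
$$
Then $\Lambda_s(N)$ is finite, $|S_NDz|_s\le\Lambda_s(N)$ and $\Lambda_s(2N)\le2^s\Lambda_s(N)$.

Since $S_Nz\in\mathcal D$, optimality and uniform convexity give
$$
0\ge\mathcal E(u+z)-\mathcal E(u+S_Nz)\ge\int\big(F'(\cdot,U_N)-F'(\cdot,Du^*)\big)\cdot(Dz-S_NDz)+\tfrac\alpha2\lambda_N^2 .
$$
Consequently,
$$
\tfrac\alpha2\lambda_N\le\tau_N(F'(\cdot,U_N))+\tau_N(F'(\cdot,Du^*)). \tag{A.3}
$$

Given numbers $A$ and $R_1$, call $N$ *admissible* if $\|U_N\|_\infty\le A$ and $|U_N|_\sigma\le R_1$. Let $h=N^{1-\varepsilon}$ be as in Lemma 2.3. If $N$ is admissible and $h\le N/2$, then (A.3) and Lemmas 2.1(b) and 2.3 give
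$$
\lambda_N\le C_0(\lambda_{N-h}^2-\lambda_N^2)^{1/2}+C_1N^{-s}+C_2N^{-s-\varepsilon}(1+|U_N|_s).
$$
The constant $C_0$ depends only on $F$ and $A$. The constant $C_1$ depends also on $s$ and on bounds for $|Du|_s$ and $|Du^*|_s$. Only $C_2=C_2(F,R_1,s)$ depends on $R_1$.

Put $\kappa=C_0/(1+C_0^2)^{1/2}<1$. Either $\lambda_N\le\kappa\lambda_{N-h}$, or the first term on the right is at most $\kappa\lambda_{N-h}$. In both cases,
$$
N^s\lambda_N\le\kappa(1-N^{-\varepsilon})^{-s}\Lambda_s(N)+C_1+C_2N^{-\varepsilon}\big(1+|Du|_s+\Lambda_s(N)\big).
$$
Let $\kappa'=(1+\kappa)/2$ and $C_3\ge C_1+1+|Du|_s$. Then there is $N_0=N_0(F,A,R_1,s)$ such that
$$
N^s\lambda_N\le\kappa'\Lambda_s(N)+C_3\qquad\text{for all admissible }N\ge N_0 . \tag{A.4}
$$
Neither $\kappa'$ nor $C_3$ depends on $R_1$.

*Step 2: the bound in $B^t$.* Take $s=t$ and $A=1+3C_WR$. This fixes $\kappa'$ and $C_3=C_1+1+R$. Next put
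$$
R'=\frac{2R+2+C_3}{1-\kappa'},\qquad R_1=R+2^tR',
$$
which fixes $N_0$.

Let $e=u+z-u^*$, so that $Dz=De+D(u^*-u)$. Suppose that $\Lambda_t(N)\le2^tR'$. Then $|U_N|_\sigma\le R_1$, and Lemma 2.1(a) gives
$$
\|U_N\|_\infty\le3C_WR+\|S_NDe\|_\infty\le3C_WR+C\delta^{1-d/(2t)}(2^tR'+2R)^{d/(2t)} .
$$
Choose $\delta\le N_0^{-t}$ so small that the last term is at most $1$. Then every $N$ with $\Lambda_t(N)\le2^tR'$ is admissible. Moreover,
$$
\Lambda_t(N_0)\le2R+\delta+N_0^t\delta\le2R+2\le R' .
$$

Assume that $\Lambda_t(N)\le R'$ for some $N\ge N_0$. Then $\Lambda_t(2N)\le2^tR'$, so every number in $[1,2N]$ is admissible. By (A.4),
$$
\Lambda_t(2N)\le\Lambda_t(N_0)+\kappa'\Lambda_t(2N)+C_3,
$$
and hence $\Lambda_t(2N)\le R'$. By induction, $|Dz|_t\le R'$ and every $N\ge1$ is admissible.

*Step 3: higher regularity.* Let $s>t$. Since every $N$ is admissible, (A.4) applies with the constants $N_0$ and $C_3$ corresponding to $s$. It gives
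$$
(1-\kappa')\Lambda_s(N)\le\Lambda_s(N_0)+C_3\qquad(N\ge N_0).
$$
Thus $Dz\in B^s$. ∎
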